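# A Short Proof of the Amortized Search Time in Iterative Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The iterative mutual information estimator of Vollmer and Böhm finds the $k$ nearest neighbors of a sample point, in the maximum norm, by scanning two sorted arrays at once. A single search may take linear time. Their main theorem states that, for constant $k$, the average over all points of any set of $n$ points in the plane is only $O(\sqrt n)$. In this article, we give a simpler proof. The squared length of a search is at most the number of combinations of sample coordinates that fall into its nearest-neighbor square, and these squares overlap at most $9k$-fold. The Cauchy–Schwarz inequality then yields the theorem. For all $1\le k<n$, the argument also lowers the bound on the total number of loops from $(4\sqrt{kn}+1)\,n$ to $3n\sqrt{kn}$.

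## 1 INTRODUCTION

*Motivation.* The estimator of Kraskov, Stögbauer and Grassberger (KSG) [3] computes mutual information from the nearest neighbors of each sample point. Vollmer and Böhm [6] turned it into an anytime algorithm, IMIE, which processes the points one at a time. To start quickly, IMIE builds no spatial index. Its procedure NNSearch only needs the sample sorted by each coordinate. The runtime guarantee of IMIE rests on one theorem: for constant $k$, NNSearch takes time $O(\sqrt n)$, amortized over the $n$ sample points [6, Theorem 5.3].

*Challenges.* No such bound holds for an individual search, so a proof must explain why few searches are long. The original proof does so by recording which searches visit which array positions. As a result, its geometric step has to follow the changing state of a running search, and its counting step has to translate visits back into search lengths.

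*Contributions.* We prove the theorem without this bookkeeping. One lemma bounds the length of a search by the number of points in a strip, and the loop count needs nothing else about the algorithm. A second lemma is a classical fact on overlapping squares, which we prove in a few lines. One double count combines the two. Like the original result, ours holds for every finite set of points in the plane, including sets with repeated $x$- or $y$-values.

## 2 RELATED WORK

*Search in Sorted Projections.* Scanning outward from a query along a sorted coordinate goes back at least to Friedman, Baskett and Shustek [1], who study the expected cost on random data. The two-array procedure and its guarantee for arbitrary point sets are due to Vollmer and Böhm [6]. Theirs is the only earlier proof we know of. We retain one idea from their Lemma 5.1: to split the plane around a location made of the $x$-value of one sample point and the $y$-value of another. Section 4.3 compares the two proofs.

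*Overlap of Nearest-Neighbor Balls.* Stone [5] uses a partition into cones to show that a point is among the $k$ nearest neighbors of only $O(k)$ others in fixed dimension. Miller, Teng, Thurston and Vavasis [4] prove the corresponding overlap bound for Euclidean nearest-neighbor balls. Lemma 4.2 is a version of this known fact for closed squares, and we claim no novelty for it.

*Marginal Counts.* Up to conventions on the boundary and the query point, our strip sizes are the marginal counts of the first estimator in [3]. Bounds of Stone's type have been applied to that estimator before, for instance to control its variance [2]. We use one to bound the sum of the products of the two counts.

## 3 FUNDAMENTALS

This section fixes the notation and restates the search procedure.

*Squares and Strips.* As in [6], let $P\subseteq\mathbb R^2$ be a set of $n$ points $p=(x_p,y_p)$, and let $1\le k<n$. All distances use the maximum norm. Let $\delta(p)>0$ be the distance from $p$ to its $k$-th nearest neighbor in $P\setminus\{p\}$. Thus at most $k$ points of $P$, including $p$ itself, are at distance less than $\delta(p)$ from $p$. We define the *square* of $p$ and its two *strips* as

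$$
\begin{aligned}
B(p)&=\{z\in\mathbb R^2:\|z-p\|_\infty\le\delta(p)\},\\
S_x(p)&=\{a\in P:|x_a-x_p|\le\delta(p)\},\\
S_y(p)&=\{b\in P:|y_b-y_p|\le\delta(p)\}.
\end{aligned}
$$

Since a square is a product of two intervals, all $a,b\in P$ satisfy

$$
(x_a,y_b)\in B(p)\iff a\in S_x(p)\ \text{ and }\ b\in S_y(p). \tag{1}
$$

*Example 3.1.* Let $P=\{(0,0),(1,3),(2,1),(3,5),(6,2)\}$, $k=1$ and $p=(2,1)$. Then $\delta(p)=2$ and $B(p)=[0,4]\times[-1,3]$. Each strip has four points. So $B(p)$ contains 16 combinations $(x_a,y_b)$, although it contains only three points of $P$.

*The Search.* The arrays $Order_x$ and $Order_y$ list $P$ by $x$-value and by $y$-value, with ties in any order. NNSearch$(p)$ moves two *cursors* in each array, in opposite directions away from $p$. The *offset* of an $x$-cursor standing on a point $q$ is $|x_q-x_p|$, and that of a $y$-cursor is $|y_q-y_p|$. A cursor that steps off its array reads nothing and has offset $\infty$. This boundary case is left implicit in [6].

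The set $NN$ holds the $k$ closest points read so far. The value $\delta_{\max}$ is their largest distance from $p$, or $\infty$ while fewer than $k$ points have been read. We call a cursor *live* if its offset is less than $\delta_{\max}$.

**Algorithm 1:** NNSearch$(p)$, restated from [6, Algorithm 4]

```
1  place all four cursors on p;  NN ← ∅;  δ_max ← ∞
2  while some x-cursor is live and some y-cursor is live do
3      for each of the four cursors in turn do
4          if the cursor is live then
5              advance it by one position and read the point there
6              update NN and δ_max
7  return NN
```

A *loop* is one execution of Lines 3–6, and $\mathbb I(p)$ is the number of loops of NNSearch$(p)$. Offsets never decrease, and $\delta_{\max}$ never increases. Hence *a live cursor has advanced in every loop completed so far*.

## 4 TIME COMPLEXITY

We begin with the two lemmas and the theorem. We then transfer the bound to IMIE and compare our proof with the original one.

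### 4.1 Nearest-Neighbor Search

The first lemma replaces the search by quantities that depend only on the point set.

**Lemma 4.1.** *Every $p\in P$ satisfies $\mathbb I(p)\le|S_x(p)|$ and $\mathbb I(p)\le|S_y(p)|$.*

*Proof.* The strip $S_x(p)$ fills $t=|S_x(p)|$ consecutive positions of $Order_x$, including that of $p$. Suppose that the search is about to begin loop $t+1$. Any live $x$-cursor has advanced $t$ times and is therefore outside the strip. By Line 2 there is such a cursor. Its offset exceeds $\delta(p)$, so $\delta_{\max}>\delta(p)$.

An $x$-cursor inside the strip would then be live, which we have just excluded. So both $x$-cursors have left the strip, and together they have read all of $S_x(p)\setminus\{p\}$. This includes the $k$ nearest neighbors of $p$. Hence $\delta_{\max}\le\delta(p)$, a contradiction. The same argument applies to $y$. □

The second lemma is purely geometric.

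**Lemma 4.2.** *Every $z\in\mathbb R^2$ lies in $B(p)$ for at most $9k$ points $p\in P$.*

*Proof.* Divide these points into nine groups according to the signs ($-$, $0$ or $+$) of the two coordinates of $p-z$. In a nonempty group, choose $p$ with the largest radius $r=\delta(p)$, and let $q$ be any member of the group. In each coordinate, $p-z$ and $q-z$ both lie in $[-r,0)$, both equal $0$, or both lie in $(0,r]$. So $\|p-q\|_\infty<r=\delta(p)$. At most $k$ points of $P$ are this close to $p$, so the group has at most $k$ members. □

It remains to count the triples $(p,a,b)$ that satisfy Equation 1 in two ways.

**Theorem 4.3.** *For every set $P\subseteq\mathbb R^2$ of $n$ points and every $1\le k<n$,*

$$
\sum_{p\in P}\mathbb I(p)\le 3n\sqrt{kn}.
$$

*For constant $k$, NNSearch therefore takes time $O(\sqrt n)$, amortized over one search for each point of $P$.*

*Proof.* Applying Lemma 4.1, Equation 1 and Lemma 4.2 in this order gives

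$$
\sum_{p\in P}\mathbb I(p)^2\;\le\;\sum_{p\in P}|S_x(p)|\cdot|S_y(p)|\;=\sum_{(a,b)\in P\times P}\bigl|\{p\in P:(x_a,y_b)\in B(p)\}\bigr|\;\le\;9kn^2. \tag{2}
$$

By the Cauchy–Schwarz inequality, $\sum_{p\in P}\mathbb I(p)\le\sqrt{n\cdot 9kn^2}=3n\sqrt{kn}$.

Placing the cursors takes time $O(\log n)$, by binary search or by looking up positions recorded during sorting. A loop updates $NN$ at most four times and thus takes time $O(k)$. So the $n$ searches take time $O(n\log n+kn\sqrt{kn})$ in total, which is $O(n\sqrt n)$ for constant $k$. □

Since $3n\sqrt{kn}<(4\sqrt{kn}+1)\,n$, this proves both Lemma 5.2 and Theorem 5.3 of [6].

### 4.2 Init and Iterate

The guarantee for IMIE now follows as in [6]. Initialization sorts the two arrays in time $O(n\log n)$. Each iteration selects a point not used before and calls NNSearch on it. It then obtains two marginal counts by binary search and updates a running mean and variance. For constant $k$, and with unit cost for evaluating the digamma function as in [6], the work outside NNSearch is $O(\log n)$ per iteration. By Theorem 4.3, an iteration thus takes amortized time $O(\sqrt n)$. The $n$ iterations that lead to the exact KSG estimate take time $O(n\sqrt n)$.

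### 4.3 Discussion

The proof in [6, Section 5.1] uses four families of sets, namely the positions visited by each search and the searches visiting each position, for both arrays. Working with squares simplifies both of its halves.

*Geometry.* Lemma 5.1 of [6] limits the number of searches that visit two given positions. Its proof distinguishes two arrangements of points within a quadrant, resolves ties by array order, and replays a search to find where it stops. Lemma 4.2 involves no arrays and no searches. Choosing the largest square treats both coordinates at once.

*Counting.* Equations 12–17 of [6] bound the total length of the searches that visit one position from below by a triangular sum. They then pass to the other array, solve a quadratic inequality and exchange the order of summation again. Equation 2 and the Cauchy–Schwarz inequality replace this whole chain.

The two routes have different by-products. The original one bounds the number of visits to each single position, which the theorem does not require. Ours bounds the sum of the squared search lengths. For instance, Equation 2 shows that at most $9kn^2/t^2$ searches need $t$ or more loops.

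## 5 CONCLUSIONS

We have given a short, self-contained proof that NNSearch performs at most $3n\sqrt{kn}$ loops over all points of a planar set of $n>k$ points. For constant $k$, this is the amortized $O(\sqrt n)$ bound of Vollmer and Böhm. The proof also shows where the square root comes from. A search with $t$ loops has at least $t^2$ of the $n^2$ coordinate combinations in its square, and each combination lies in at most $9k$ squares.

## REFERENCES

[1] Jerome H. Friedman, Forest Baskett, and Leonard J. Shustek. 1975. An algorithm for finding nearest neighbors. *IEEE Transactions on Computers* C-24, 10 (1975), 1000–1006.

[2] Abhiram Gorle and Tsachy Weissman. 2026. A Poisson Transition and Bias Law for KSG Mutual-Information Estimation. arXiv:2610.37941.

[3] Alexander Kraskov, Harald Stögbauer, and Peter Grassberger. 2004. Estimating mutual information. *Phys. Rev. E* 69, 6 (2004), 066138.

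[4] Gary L. Miller, Shang-Hua Teng, William Thurston, and Stephen A. Vavasis. 1997. Separators for sphere-packings and nearest neighbor graphs. *J. ACM* 44, 1 (1997), 1–29.

[5] Charles J. Stone. 1977. Consistent nonparametric regression. *The Annals of Statistics* 5, 4 (1977), 595–620.

[6] Michael Vollmer and Klemens Böhm. 2019. Iterative Estimation of Mutual Information with Error Bounds. In *International Conference on Extending Database Technology (EDBT '19)*.
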